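# The Self-Sustainability Exponent of Global Rarest First in Large Swarms Sharing Large Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm can do without its publisher only while its peers jointly hold every block of the file. Existing estimates of this availability assume either that blocks are placed independently or that the file survives whenever enough peers are online. We derive it from the block exchanges themselves. We assume Poisson arrivals, identical peers that contact each other uniformly at random and leave upon completion, and rarest first selection based on exact replica counts. Let $B$ be the number of blocks, and let $c$ be the arrival rate times the nominal download time. Both must be large, but no relation between them is required. We prove that, from a well seeded start and with little or no help from the publisher, the first time a block becomes rare is $e^{(1\pm\varepsilon)c}$ download times with high probability. If peers retry useless contacts, the same holds for the first time a block is lost. No scheme that keeps peers downloading at full rate has a larger exponent, even with network coding. A publisher that is called upon each loss, and then temporarily serves all requests, is needed at most a fraction $e^{-(1-\varepsilon)c}$ of the time. In contrast, with random block selection, retries and no publisher, a block is lost within $e^{o(c)}$ download times whenever $c=o(\log B)$.

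## 1. Introduction

Swarming lets a publisher pass the cost of distributing a file to the peers that download it. This works as long as every block is held by some peer, in which case the swarm is called *self-sustaining*. Peers tend to leave as soon as they finish, so each block must be handed repeatedly from departing peers to recent arrivals. One failed handover is enough to require the publisher again.

Menasché et al. [1] asked how self-sustainability depends on popularity, peer capacity and file size. Let $c$ be the *coverage*, the mean number of peers online when downloads proceed at full rate. They assumed that peers hold uniformly and independently chosen blocks. A given block is then missing with probability about $e^{-c/2}$, and the coverage needed to keep all $B$ blocks grows like $\log B$. A different model [2] ignores blocks and identifies availability with the busy period of an M/G/$\infty$ queue, which lasts $e^{(1+o(1))c}$ download times. The two answers differ in the exponent and in the role of the file size. Neither is derived from the rarest first policy that BitTorrent uses.

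Our main contribution is to determine the exponent for rarest first. We use the standard random contact model [6, 7] with exact replica counts, and take $B$ and $c$ large. From a well seeded start, every block keeps a number of replicas proportional to $c$ for $e^{(1\pm\varepsilon)c}$ download times (Theorem 4.1). The result holds without a publisher, with upload capacity equal to download capacity, under any tie-breaking rule, and however large $B$ is compared with $c$. The exponent is that of the event that nobody arrives during a whole download time. Hence no scheme with full-rate downloads can improve it, whether by coding or by central scheduling (Theorem 5.1). We then bound the long-run dependence on a publisher that is called on demand (Theorem 5.2). Finally, we show that the selection policy is essential: with random selection, retries and no publisher, the exponent is zero when $c=o(\log B)$ (Theorem 5.3).

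We recall the selection policies in §2 and define the model in §3. The main theorem is in §4 and its consequences are in §5. We discuss limitations in §6 and earlier work in §7, and conclude in §8. The longer proofs are in the appendices.

## 2. Block Selection Primer

A file is divided into blocks, and a peer can upload a block as soon as it has downloaded it. When one peer contacts another, a block is *useful* if the second holds it and the first does not. Under *random selection* the first peer takes a uniformly chosen useful block. Under *rarest first* [3] it takes a useful block with the fewest replicas.

BitTorrent peers count replicas among their neighbors. We count them over the whole swarm. The two counts agree when every peer sees all the others, as is common in the small swarms whose availability is at risk. Rarest first does not let a peer fetch the rarest block of the swarm. The peer can only choose among the blocks of the peer it happened to contact.

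## 3. Model

### 3.1. User Dynamics Model

Peers arrive with no blocks according to a Poisson process of rate $\lambda$. Each has an independent Poisson clock of rate $\mu$ and leaves as soon as it holds all $B$ blocks. The nominal download time is $B/\mu$, and the coverage is
$$c=\lambda B/\mu .$$
Downloads are *smooth* if every peer leaves no later than the $B$th tick of its clock. We choose the time unit so that $\mu=1$. A download time is then $B$, and $\lambda=c/B$.

### 3.2. Block Exchange Model

At each tick, peer $u$ contacts a peer $z$ chosen uniformly among those present, possibly itself. If $z$ has useful blocks, $u$ downloads one with the fewest replicas, with ties broken by any rule. Otherwise the contact is *useless*, and a *fallback rule* gives $u$ either nothing or any one block that it lacks. Two fallback rules are of particular interest.

- **Idle.** Nothing is transferred. Each peer then uploads at rate at most $\mu$.
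- **Retry.** Peer $u$ draws contacts until one is useful, if a useful one exists. Downloads are then smooth while the swarm is self-sustaining.

In addition, at the points of an independent Poisson process of rate $U\ge0$, a publisher may give one block to one peer. The case $U=0$ is allowed. All rules may be randomized and may depend on the past. With the idle rule, this includes the model of Hajek and Zhu [7] under rarest first.

| Symbol | Meaning |
|---|---|
| $S_u(t)$ | set of blocks held by peer $u$ |
| $n(t)$ | number of peers present |
| $d(t)$ | number of departures in $(0,t]$ |
| $r_j(t)$ | number of peers holding block $j$ |
| $\ell(t)=\min_j r_j(t)$ | number of replicas of the rarest block |

*Table 1: Notation. Paths are right-continuous, and the publisher is not counted as a peer.*

### 3.3. Self-Sustainability

**Definition 3.1.** The swarm is self-sustaining at time $t$ if $\ell(t)\ge1$. Its *lifetime*, its *scarcity time* and its *self-sustainability* are
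$$L=\inf\{t:\ell(t)=0\},\qquad T_\delta=\inf\{t:\ell(t)<\delta c\},\qquad A=\liminf_{t\to\infty}\frac1t\int_0^tP(\ell(s)\ge1)\,ds .$$

Clearly $L\ge T_\delta$. For coded schemes, self-sustaining means that the peers' data jointly determine the file.

A block is in danger if all its holders are about to leave. We exclude such initial states.

**Definition 3.2.** A state is *$\alpha$-seeded* if it has at most $15c$ peers and every block is held by at least $\alpha c$ peers that each lack at least $\alpha B$ blocks.

Lemma E.1 shows how a publisher can produce a $\frac1{20}$-seeded state from any state.

## 4. The Scarcity Time Under Rarest First

The analysis rests on three observations. The first is that a departing peer holds the whole file, so departures do not disturb the ranking of the blocks. Define the *level* of block $j$ and the *floor* of peer $u$ by
$$D_j(t)=r_j(t)+d(t),\qquad \varphi_u(t)=\min_{j\notin S_u(t)}D_j(t),$$
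and let $D_{\min}=\min_jD_j$. Every download of $j$, including one that completes a file, raises $D_j$ by one and changes no other level. Levels and floors are therefore nondecreasing, and rarest first selects a useful block of lowest level. The level of a download is the level of its block just before it. Only a limited number of downloads can occur at low levels.

**Lemma 4.1.** Let $s<t$ and $\Lambda\ge d(t)$. Let $\mathcal D$ be the set of peers that depart in $(s,t]$ and that, at time $s$, either had not arrived or had floor below $\Lambda$. The number of downloads in $(s,t]$ at levels below $\Lambda$ is at most
$$B(\Lambda-d(t)+1)+\#\{\text{downloads by }\mathcal D\text{ in }(s,t]\}.$$

*Proof.* Only blocks with $D_j(s)<\Lambda$ contribute, and each contributes at most
$$\Lambda-D_j(s)+1=[\Lambda-d(t)+1]+[d(t)-d(s)-r_j(s)].$$
At most $r_j(s)$ of the $d(t)-d(s)$ departing peers held $j$ at time $s$. The others belong to $\mathcal D$ and download $j$ in $(s,t]$. Sum over $j$. $\square$

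The second observation is that rarest first creates diversity. Suppose every block has at least $\delta c$ replicas and the population is $O(c)$. Then, most of the time, most pairs of peers differ in many blocks whose levels are at most slightly above their floors (Lemma B.1). A group of peers that lack low blocks therefore exchanges low blocks internally, at a rate that does not deteriorate as $\delta$ shrinks.

The third observation is that these two facts conflict if a block becomes rare while many peers are present. Look back from that moment on a suitable time scale. The low downloads that involve departing peers already use up nearly all that Lemma 4.1 allows, and the exchanges among the remaining peers push the total over the limit. So a block can become rare only when the swarm is almost empty.

**Theorem 4.1 (Scarcity Time).** For all $\alpha,\varepsilon\in(0,1)$ there are $\delta_0,\kappa>0$ with the following property. For each $\delta\in(0,\delta_0]$ there is $N$ such that, if $B\ge N$, $c\ge N$, $U\le c/N$ and the initial state is $\alpha$-seeded, then under rarest first
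$$P\left(Be^{(1-\varepsilon)c}\le T_\delta\le Be^{(1+\varepsilon)c}\right)\ge1-e^{-\kappa c}.$$
The constants do not depend on the tie-breaking, fallback or publisher rules.

The proof is in Appendices A–D. The theorem covers a fixed large coverage with arbitrarily many blocks, as well as a fixed large file with an arbitrarily high arrival rate.

## 5. Model Analysis

### 5.1. Optimality of the Exponent

An empty swarm is not self-sustaining, whatever its peers would have stored. This limits all schemes, including coded and centrally scheduled ones.

**Theorem 5.1 (Optimal Lifetime).** Consider any scheme whose downloads are smooth until time $L$, started with at most $15c$ peers. For every $\varepsilon>0$, $P(L\le Be^{(1+\varepsilon)c})\to1$ as $c\to\infty$, uniformly in $B$. Rarest first with retries attains this exponent: with $U=0$ and an $\alpha$-seeded start, for fixed $\alpha$,
$$\frac1c\log\frac LB\to1\quad\text{in probability as }\min(B,c)\to\infty .$$

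*Proof.* Until time $L$, the population is at most that of the M/G/$\infty$ queue in which each peer stays for $B$ ticks. Put $\Delta=2B+6c$ and $M=\lceil ce^c\rceil$.

A stay exceeds $\Delta$ with probability at most $2^Be^{-\Delta/2}\le e^{-3c}$. The expected number of peers seen by time $M\Delta$ is $O(c^3e^c)$, so with probability tending to one none stays longer than $\Delta$.

For $k\le M$, consider the event that all peers arriving in $((k-1)\Delta,k\Delta]$ have left the queue by time $k\Delta$. These events are independent, and each has probability at least $e^{-c}$. One of them occurs with probability at least $1-e^{-c}$. Hence, with probability tending to one, $L\le M\Delta\le Be^{(1+\varepsilon)c}$. The last claim now follows from Theorem 4.1 and $L\ge T_\delta$. $\square$

### 5.2. Minimum Coverage to Attain Self-Sustainability

An *on-demand publisher* is normally absent, so that $U=0$. It is called whenever it is absent and the swarm is not self-sustaining. It then holds a *session*, which lasts until the peers present at the call have left and for one further download time. During a session it serves every tick, giving the peer a rarest block among those the peer lacks. This policy does not use the arrival rate.

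**Theorem 5.2 (Publisher Dependence).** For every $\varepsilon\in(0,1)$ there is $N$ such that the following holds for $B,c\ge N$. Under rarest first, with any initial state and any tie-breaking and fallback rules, the expected long-run fraction of time in which the on-demand publisher is in session is at most $e^{-(1-\varepsilon)c}$. Consequently
$$1-A\le e^{-(1-\varepsilon)c}.$$
Conversely, every scheme whose downloads are always smooth has $1-A\ge e^{-c}$. This includes the present scheme with retries.

The proof is in Appendix E. Thus, as $B\to\infty$ and $A^\star\to1$, the least coverage at which a smooth scheme can attain self-sustainability $A^\star$ is
$$c^\star=(1+o(1))\log\frac1{1-A^\star}.$$
For comparison, the estimate in [1] under independent allocation is about $2\log\frac{B}{1-A^\star}$.

### 5.3. The Impact of File Size Under Random Selection

Independence from the file size is due to the selection policy. It fails if the policy is changed and the contact process is kept.

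**Theorem 5.3 (Random Selection).** Consider random selection with retries and $U=0$, started with at most $15c$ peers. If $c\to\infty$ and $c/\log B\to0$, then $P(L\le Be^{\varepsilon c})\to1$ for every $\varepsilon\in(0,1)$.

The proof is in Appendix F. After a short pause in arrivals, the newcomers face a coupon collector problem that they cannot finish before the older peers leave.

## 6. Discussion

**Asymptotic regime.** The constant $N$ given by the proof is very large. The results identify exponents and are not numerical estimates. In particular, they do not conflict with the simulations in [1], which have $B\le200$.

**Information and homogeneity.** We assume exact replica counts, uniform contacts and equal capacities. Local views and heterogeneous peers are not covered.

**Idle contacts.** Under the idle rule, Theorem 4.1 bounds $T_\delta$ on both sides but bounds $L$ only from below. The optimality statements concern smooth downloads. Some such restriction is necessary, since a scheme could preserve the file by never letting its last peers finish.

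**Publisher capacity.** A session requires the publisher to serve all peers at once. For a publisher that is always online with the capacity of a single peer, we determine the scarcity time but not the long-run value of $A$.

## 7. Related Work

### Availability Models

The metric and the question are due to Menasché et al. [1]. Our exchange model follows their appendix on integrated dynamics, except that a peer selects its block after seeing what its contact holds. The busy period description of availability comes from [2], where it is a modeling assumption. Theorem 5.1 derives it, to exponential order, from block-level dynamics.

### Random Contact Models

Massoulié and Vojnović [6] studied random contacts through fluid limits. Hajek and Zhu [7] proved that, with idle contacts, the system is transient when $\lambda>U$, even under rarest first or network coding. Norros et al. [9] found the same phenomenon for two blocks. Zhu and Hajek [8] extended the stability analysis and raised the question of how long a quasi-equilibrium lasts under a given selection policy. Theorem 4.1 answers this for rarest first and large files, if the quasi-equilibrium is taken to end when a block becomes rare.

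Later work obtains stability at all arrival rates by suppressing some transfers [10, 11, 12]. Those results rely on a permanent seed and concern stability and delay. We know of no earlier determination of the availability exponent of rarest first.

### Rarest First and Network Coding

Gkantsidis and Rodriguez [5] proposed network coding, in part to make swarms robust to departures. Legout et al. [4] argued from measurements that rarest first already gives nearly ideal diversity. Theorems 5.1 and 5.2 prove a version of the latter view: in our model, with smooth downloads, coding cannot improve the availability exponent.

## 8. Conclusion

For large files and large coverage, a global rarest first swarm keeps every block well replicated, to exponential order, until arrivals stop for an entire download time. The coverage needed for this does not grow with the number of blocks. It remains open how much of this survives when peers estimate rarity from a bounded number of neighbors.

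## Appendix A. Regular Periods

This appendix collects the concentration estimates for Theorem 4.1. We may assume $\varepsilon\le1/2$.

**Constants.** Let $K=30$ and $\eta=\min\{\varepsilon/8,\alpha^2/(4K)\}$. Choose $a\in(0,\eta/8]$ with $2a\log(e/(2a))\le\eta/4$, and set
$$\beta=\frac{a^2}{10K},\quad \gamma=\frac{\beta^2}{11K},\quad J=\Big\lceil\frac{3K}\gamma\Big\rceil,\quad \theta=\frac{\gamma e^{-3/\gamma}}{2e},\quad \delta_0=\frac{\gamma^{J+1}\theta}5,\quad\kappa=\frac\eta8 .$$
Given $\delta\le\delta_0$, set
$$R=\lceil10^6\delta^{-3}\rceil,\qquad \zeta=R^{-4},\qquad q=\gamma\delta c .$$
Finally, $N\ge R^{17}$ is taken sufficiently large in terms of $\alpha,\varepsilon,\delta$.

Let $T$ be the first time at which $\ell<\delta c$ or $n>Kc$. Before $T$,
$$\delta c\le\ell\le n\le Kc .$$

**A potential.** Let $f(0)=0$ and $f'(y)=\min\{1,y^+/R\}$. Write $w_u=B-|S_u|$. When $n>q$, define
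$$\Psi=\min_{\nu\in\mathbb R}\Big\{q\nu+\sum_{u\text{ present}}f(w_u-\nu)\Big\}.$$
This is a smoothed sum of the $q$ largest $w_u$, written in the variational form of [14]. At a minimizer $\nu$, the weights $\omega_u=f'(w_u-\nu)\in[0,1]$ sum to $q$.

**Counters.** Divide time into *frames* of length $R^6$, and each frame into $R^2$ *epochs* of length $R^4$. A contact is a *$\Lambda$-contact* if some useful block has level below $\Lambda$. It is a *floor contact* if some useful block has level equal to the floor of the contacting peer. Under rarest first, these produce a download below $\Lambda$ and a download at the floor, respectively.

For all sets of peers $\mathcal A,\mathcal A'$ and all real $\Lambda$, we count:

- (a) the ticks of peers in $\mathcal A$;
- (b) the $\Lambda$-contacts from $\mathcal A$ to $\mathcal A'$;
- (c) the first floor contact of each peer in each epoch;
- (d) all useful contacts, a contact by $u$ having weight $(\omega_u-1/R)^+$.

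Each ordered pair of present peers makes contact at rate $1/n$, which determines the intensity of each counter.

A *period* is an interval $[kB,(k+8)B]$ with $k\ge0$ an integer. It is *regular* if both of the following hold.

- **(R1)** It contains at most $15c$ arrivals, at most $\gamma c$ arrivals in each subinterval of length $\theta B$, and at most $\zeta cB$ points of the publisher's process.
- **(R2)** On every subinterval $(s,t]$ with $t\le T$, the increment of every counter is within $\zeta cB$ of its integrated intensity.

**Lemma A.1.** Each period is regular with probability at least $1-e^{-2c}$.

*Proof.* By Poisson tail bounds, the three parts of (R1) fail with probabilities at most $e^{-2.4c}$, $(8/\theta+1)e^{-3c}$ and $e^{-\zeta cB/6}$. For the second, cover the subintervals by $8/\theta+1$ intervals of length $2\theta B$ and use $(2e\theta/\gamma)^{\gamma c}=e^{-3c}$.

For (R2), condition on the past at time $kB<T$. Number the peers present, and then the new peers in order of arrival. Stop the counters at $T$, or when the period has had more than $15c$ arrivals. Until then at most $45c$ peers appear, and all levels lie in $[d(kB),d(kB)+45c]$. There are thus at most $e^{100c}$ distinct counters, indexed by sets of peer numbers and by integer levels.

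Each counter minus its integrated intensity is a martingale $M$, started from $0$ at time $kB$. Its jumps are at most one and its predictable variation is at most $v=8KcB$. Bernstein's inequality for such martingales [13] states that
$$P(\sup|M|\ge y)\le2\exp\Big(-\frac{y^2}{2(v+y/3)}\Big).$$
With $y=\zeta cB/2$, the union bound gives $2\exp(100c-\zeta^2cB/2000)$. For large $N$, the four bounds sum to at most $e^{-2c}$. $\square$

Since (R2) holds for all sets and levels at once, we may choose them after seeing the whole path. In a regular period that starts before $T$, at most $2Kc$ peers appear, and all levels lie in an interval of length $2Kc$. Moreover, on any subinterval $(s,t]$ with $t\le T$, any set $\mathcal A$ of peers makes at most
$$\min\{|\mathcal A|,Kc\}(t-s)+2\zeta cB\tag{1}$$
downloads, whatever the fallback rule.

## Appendix B. Diversity of Block Sets

Call an ordered pair $(z,u)$ of present peers *separated* at time $t$ if $S_z(t)\triangle S_u(t)$ contains more than $R$ blocks of level below $\varphi_z(t)+\delta c$. Let $b(t)$ be the number of ordered pairs that are not separated, including those with $z=u$.

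**Lemma B.1.** If $I$ is the part of a regular period before $T$, then $\int_Ib(t)\,dt\le\delta^3c^2B$.

*Proof.* Call a block *hot* in a frame if it is downloaded more than $c/R^3$ times in that frame. Consider a frame $F\subseteq I$ and a peer $z$ present throughout $F$. We discard $(z,F)$ in three cases. Each discarded pair costs $R^6$ units of peer-time.

*(i) Some epoch of $F$ contains no floor contact by $z$.* A block that attains the floor of $z$ has at least $\delta c$ holders. Such an epoch therefore contributes at least $R^4\delta/K$ to the integrated intensity of counter (c). Over the frames in $I$, that counter grows by at most $2Kc\cdot8B/R^4$. By (R2), its integrated intensity is at most $17KcB/R^4$. The discarded peer-time is thus at most $17K^2cB/(\delta R^2)\le17K^2cB/R$.

*(ii) The floor of $z$ rises by more than $c/R^{10}$ in $F$.* This happens at most $2KR^{10}$ times per peer. The discarded peer-time is at most $4K^2cR^{16}\le4K^2cB/R$.

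*(iii) Case (ii) does not hold, but a floor contact in $F$ gives $z$ a hot block $j$.* At the start $s$ of $F$, peer $z$ lacked $j$, so $\varphi_z(s)\le D_j(s)$. Its download therefore has level at most $D_j(s)+c/R^{10}$. So it is among the first $c/R^{10}+1\le2c/R^{10}$ downloads of $j$ in $F$. By (1), $I$ contains at most $9KcB$ downloads, and hence at most $9KBR^3$ pairs consisting of a frame and a hot block. The discarded peer-time is at most $18KcB/R$.

Each peer's presence in $I$ also includes at most two partial frames. Together these cost at most $4KcR^6\le4KcB/R$ units of peer-time.

Now fix a remaining pair $(z,F)$. For each epoch $k\le R^2$, pick a block $j_k$ that $z$ obtains through a floor contact in that epoch. These blocks are distinct and not hot. At every $t\in F$ their levels are at most
$$\varphi_z(t)+c/R^{10}+c/R^3<\varphi_z(t)+\delta c .$$
At most $R^2\cdot c/R^3=c/R$ peers download any of them during $F$.

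Let $u$ be any other peer present throughout $F$. Suppose $(z,u)$ is not separated at a time in epoch $k_1$ and at a time in epoch $k_2>k_1$, and let $k_1<k<k_2$. If $u$ holds $j_k$, then $j_k\in S_z\triangle S_u$ at the first time. Otherwise this is true at the second time. Hence $k_2-k_1-1\le2R$. The pair is therefore separated throughout all but at most $2R+2\le4R$ of the $R^2$ epochs.

Each peer has at most $Kc$ partners at any time. Adding the contributions, with partial frames counted for both members of a pair, gives
$$\int_Ib(t)\,dt\le\big[K(21K^2+26K)+8K+32K^2\big]\frac{c^2B}R\le\frac{10^6c^2B}R\le\delta^3c^2B.\qquad\square$$

**Lemma B.2.** Let $[s,t]$ lie in a regular period, with $t\le T$ and $t-s\ge\delta B$. Suppose every $u\in\mathcal A$ is present throughout $[s,t]$ and has $\varphi_u(t)+\delta c\le\Lambda$. Then the number of $\Lambda$-contacts from $\mathcal A$ to $\mathcal A$ in $(s,t]$ is at least
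$$\Big(\frac{|\mathcal A|^2}{2Kc}-\delta c\Big)(t-s).$$

*Proof.* For a separated pair in $\mathcal A$, a contact in at least one of the two directions is a $\Lambda$-contact. The intensity is therefore at least $(|\mathcal A|^2-b)/(2Kc)$. Apply Lemma B.1 and (R2), and note that $(\delta^3+\zeta)cB\le\delta c(t-s)$. $\square$

**Lemma B.3.** If $T<\infty$ and all periods starting by time $T$ are regular, then $n(T)\le Kc$. Hence $T=T_\delta$.

*Proof.* Suppose $n(T)>Kc$. Since $n(0)\le15c$, (R1) forces $T>8B$. The interval $[T-7B,T]$ lies in a period, so the set $\mathcal A$ of peers present throughout it has more than $Kc/2$ members. Apply Lemma B.2 with $\Lambda$ sufficiently large. These peers make at least $7B(|\mathcal A|/4-\delta c)>B|\mathcal A|$ downloads, which is impossible. $\square$

## Appendix C. Proof of the Lower Bound in Theorem 4.1

Let $H=Be^{(1-\varepsilon)c}$. For each positive multiple $g\le H$ of $\eta B$, let $Z_g$ count the peers that satisfy two conditions:

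- they arrive in $((g-(1-2\eta)B)^+,g]$;
- their clocks tick at most $(1-\eta/2)B$ times within time $(1-\eta)B$ of their arrival.

Here clocks are allowed to run on after departure. The variable $Z_g$ is Poisson with mean $p_gc$. For large $B$ we have $\eta/2\le p_g\le1$, and $p_g\ge1-3\eta$ when $g\ge B$. By the choice of $a$,
$$P(Z_g\le2ac)\le e^{-(p_g-\eta/4)c}.$$
Consider the event that every $Z_g$ exceeds $2ac$ and every period starting by time $H$ is regular. It fails with probability at most
$$\eta^{-1}\big(e^{-\eta c/4}+e^{-\varepsilon c/2}\big)+2e^{-c}\le\tfrac12e^{-\kappa c}.$$

Work on this event, and suppose for a contradiction that $T\le H$. By Lemma B.3, some block $i$ has $r_i(T)<\delta c$.

**Step 1: many peers lack $i$.** Suppose $T\le\eta B$. By (1), at most $2K\eta cB$ downloads have occurred. So at most $2K\eta c/\alpha\le\alpha c/2$ of the peers that initially lacked at least $\alpha B$ blocks have left. Then $r_i(T)\ge\alpha c/2\ge\delta c$, which is false. Hence $T>\eta B$.

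Choose $g$ with $g\le T<g+\eta B$. A peer counted by $Z_g$ can have left by time $T$ only if it received at least $\eta B/2$ blocks through the publisher's process. By (R1), there are at most $2\zeta c/\eta\le ac$ such peers. Thus $n(T)\ge ac$.

Let $t_0=T-\theta B>0$. Let $\mathcal M$ be the set of peers present throughout $[t_0,T]$ that lack $i$ at time $T$, and let $m=|\mathcal M|$. At most $\gamma c$ peers arrive in $(t_0,T]$, and fewer than $\delta c$ hold $i$ at time $T$. Hence
$$ac\le n(T)\le m+2\gamma c.\tag2$$
Put $\Lambda=d(T)+2\delta c$. Every $u\in\mathcal M$ has $\varphi_u(T)+\delta c\le D_i(T)+\delta c<\Lambda$.

**Step 2: choice of a time scale.** For $t\in[t_0,T]$, let $\mathcal Q(t)$ be the set of peers present throughout $[t_0,t]$ with $\varphi_u(t)<\Lambda$. These sets decrease with $t$. The function $D_{\min}-|\mathcal Q|$ is therefore nondecreasing, and it rises by at most $3Kc$ on $[t_0,T]$.

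Put $t_k=T-\gamma^k\theta B$. For some $k<J$, this function rises by at most $\gamma c$ between $s=t_k$ and $s'=t_{k+1}$. Thus
$$D_{\min}(s')\le D_{\min}(s)+\gamma c,\qquad|\mathcal Q(s)\setminus\mathcal Q(s')|\le\gamma c.\tag3$$
Let $X=T-s$. Then $s'-s=(1-\gamma)X$ and $5\delta B\le\gamma X$. For a set of at least $ac/2$ peers, the bound of Lemma B.2 on $[s,s']$ is at least
$$\big(\tfrac54\beta-\delta\big)(1-\gamma)cX\ge\beta cX.\tag4$$

**Step 3: no level is far below $d(T)$.** Let $y=d(T)-D_{\min}(s)$. We claim that
$$y\le7K\gamma c/\beta.\tag5$$

A block of minimum level at time $s'$ is lacked by at least as many peers as $i$ is, and hence by at least $m$ peers. At least $m-\gamma c\ge ac/2$ of them are present throughout $[s,s']$. Their floors at time $s'$ equal $D_{\min}(s')$.

Set $\Lambda'=D_{\min}(s)+2\gamma c$. By (3), (4) and Lemma B.2, at least $\beta cX$ downloads in $(s,s']$ have level below $\Lambda'$. Each block accounts for at most $2\gamma c+1\le3\gamma c$ of them. So at least $\beta X/(3\gamma)$ blocks have $D_j(s)<\Lambda'$.

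Since $D_j(T)\ge d(T)$, each of these blocks is downloaded at least $y-2\gamma c$ times in $(s,T]$. By (1), that interval contains at most $2KcX$ downloads. Therefore $y\le2\gamma c+6K\gamma c/\beta$, which proves (5).

For $t\in[s,s']$ we have $\ell(t)\ge d(T)-y-d(t)$ and $n(t)\le n(T)+d(T)-d(t)$. Together with (2) and (5), these give
$$n(t)-\ell(t)\le m+Y,\qquad\text{where }Y=8K\gamma c/\beta.\tag6$$

**Step 4: counting low downloads twice.** Let $W$ be the number of downloads in $(s,T]$ at levels below $\Lambda$. Let $\mathcal O$ be the set of peers in $\mathcal Q(s')$ that depart by time $T$. It is disjoint from $\mathcal M$.

Apply Lemma 4.1 on $(s,T]$. Every member of its set $\mathcal D$ lies in $\mathcal O$, lies in $\mathcal Q(s)\setminus\mathcal Q(s')$, or arrived after $t_0$. So $|\mathcal D|\le|\mathcal O|+2\gamma c$. By (1),
$$W\le B(2\delta c+1)+(|\mathcal O|+2\gamma c)X+2\zeta cB\le(|\mathcal O|+3\gamma c)X.\tag7$$

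For a lower bound, consider three disjoint kinds of $\Lambda$-contact in $(s,s']$: those made by $\mathcal O$, those from $\mathcal M$ to peers outside $\mathcal M$, and those within $\mathcal M$.

Throughout $[s,s']$, each peer of $\mathcal O$ lacks a block of level below $\Lambda$, and that block has at least $\ell$ holders. Each peer of $\mathcal M$ lacks $i$, which has at least $\ell$ holders, all outside $\mathcal M$. Since $|\mathcal O|+m\le n$, inequality (6) shows that the first two kinds have total intensity at least
$$(|\mathcal O|+m)\frac\ell n\ \ge\ |\mathcal O|+m-(n-\ell)\ \ge\ |\mathcal O|-Y .$$
By Lemma B.2 and (4), there are at least $\beta cX$ contacts of the third kind. Using (R2) and $|\mathcal O|\le Kc$,
$$W\ge(|\mathcal O|-Y)(1-\gamma)X-2\zeta cB+\beta cX\ge\big(|\mathcal O|-Y-(K+1)\gamma c+\beta c\big)X.\tag8$$

Comparing (7) with (8) yields
$$\beta\le(K+4)\gamma+\frac{8K\gamma}\beta\le\frac{10K\gamma}\beta=\frac{10}{11}\beta,$$
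a contradiction. Hence $T_\delta\ge T>H$. $\square$

## Appendix D. Proof of the Upper Bound in Theorem 4.1

Let $H'=Be^{(1+\varepsilon)c}$. The intervals $[2kB,\,2kB+(1+3\gamma)B]$ are disjoint. Each is free of arrivals with probability $e^{-(1+3\gamma)c}$, and $3\gamma<\varepsilon/2$. By this and Lemma A.1, the following holds with probability at least $1-\frac12e^{-\kappa c}$: one such interval $I\subseteq[0,H']$ has no arrivals, and all periods starting by time $H'$ are regular. By Lemma B.3, it suffices to show that $T\le H'$ on this event.

Suppose that $T>H'$. Then $n\ge\delta c>q$ throughout $I$, so $\Psi$ is defined there. Taking $\nu=B$ gives $\Psi\le qB$. Since $f(y)\ge(y-R/2)^+$ and $n>q$, we also have $\Psi\ge-qR/2$. Thus $\Psi$ can fall by at most $qB+qR/2$ on $I$.

In the absence of arrivals, $\Psi$ never increases. Keeping $\nu$ fixed shows that a download by $u$ lowers it by at least
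$$f'(w_u-1-\nu)\ge(\omega_u-1/R)^+.$$
This remains true if $u$ departs, because $f\ge0$. So $\Psi$ falls by at least the increment of counter (d).

Let $\omega_u>0$, and suppose a contact from $u$ to $z$ is useless, so that $S_z\subseteq S_u$. If $(z,u)$ is separated, then $w_z>w_u+R>\nu+R$, and so $\omega_z=1$. At most $q$ peers have weight one. The intensity of counter (d) is therefore at least
$$q-\frac{Kc}R-\frac{q^2}n-\frac{b(t)}n\ \ge\ (1-\gamma)q-\frac{Kc}R-\frac{b(t)}{\delta c}.$$

We have $(1-\gamma)(1+3\gamma)\ge1+\gamma$ and $\gamma^2\ge5\delta$. By Lemma B.1 and (R2), the potential falls on $I$ by at least
$$(1+\gamma)qB-\Big(\frac{2K}R+\delta^2+\zeta\Big)cB\ \ge\ qB+3\delta^2cB .$$
For large $B$ this exceeds $qB+qR/2$, a contradiction. Together with Appendix C, this proves Theorem 4.1. $\square$

## Appendix E. Proof of Theorem 5.2

**Lemma E.1.** Given the past at a call, the session ends in a $\frac1{20}$-seeded state with probability tending to one as $\min(B,c)\to\infty$, uniformly in that past.

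*Proof.* Condition also on the clocks of the peers present at the call. This fixes the end $t$ of the session. The later arrivals still form a Poisson process with independent clocks, and they are the only peers present after time $t-B$.

Consider the downloads in $(t-B/2,t]$. Let $G$ count those by peers still present at time $t$, and let $G'$ count the others. Fix a block $i$ and put $r=r_i(t)$. A peer that lacks $i$ at time $t$ made all its downloads at levels below $\Lambda=D_i(t)+1$. The holders of $i$ made at most $rB$ downloads. Lemma 4.1 gives $G-rB\le B(r+2)+G'$. This holds for every block, so
$$\ell(t)\ge\frac{G-G'}{2B}-1.$$

The expected number of later arrivals present at any time is at most $c$. Hence $E(G+G')\le cB/2$. Consider a peer that arrives at time $t-xB$, with $0<x<1$. With probability tending to one, it is present at time $t$ and contributes $(\min\{x,\frac12\}+o(1))B$ to $G$. By Fatou's lemma, $EG\ge(\frac38-o(1))cB$.

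Both $G$ and $G'$ are sums of independent marks in $[0,B]$ over a Poisson process, so their variances are at most $cB^2$. By Chebyshev's inequality, $G-G'\ge(\frac14-o(1))cB$ in probability. Hence $\ell(t)\ge c/9$ with probability tending to one.

The number of peers lacking fewer than $B/20$ blocks is Poisson with mean at most $c/20$. The population is Poisson with mean at most $c$. Since $\frac19-\frac1{20}>\frac1{20}$, the lemma follows. $\square$

Let $H=Be^{(1-\varepsilon/2)c}$. Call a session *successful* if the next call comes at least $H$ after its end. By Lemma E.1 and Theorem 4.1, for large $N$ each session is successful with probability at least $1/2$, given the past at its call. At most $1+t/H$ successful sessions start in $[0,t]$. The expected number of calls in $[0,t]$ is therefore at most $2(1+t/H)$.

The time $\xi$ needed for $B$ ticks satisfies $Ee^{\xi/2}=2^B$. By Jensen's inequality, the expected maximum of $n\ge1$ such times is at most $2\log(n2^B)$. Also $\log n\le c+ne^{-c}$. A session called with $n$ peers present thus has expected length at most $3B+2c+2ne^{-c}$.

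No peer is present at two calls, so the values of $n$ at the calls in $[0,t]$ sum to at most $n(0)$ plus the number of arrivals. The expected fraction of $[0,t]$ spent in session therefore has upper limit at most
$$\frac{2(3B+2c)}H+2\lambda e^{-c}\le e^{-(1-\varepsilon)c}$$
for large $N$. Outside sessions the swarm is self-sustaining, which gives the bound on $1-A$.

For the converse, smooth downloads keep the population at or below that of an M/G/$\infty$ queue with load $c$. The probability that this queue is empty tends to $e^{-c}$. $\square$

## Appendix F. Proof of Theorem 5.3

Let $g=\varepsilon/4$. Let $\sigma$ be the first time $t\ge2gB$ at which $(t-2gB,t]$ contains no arrival. Disjoint intervals of length $2gB$ are independently free of arrivals, each with probability $e^{-2gc}$. So $\sigma+2B\le Be^{\varepsilon c}$ with probability tending to one. Call a peer *new* if it arrives after $\sigma$, and *old* otherwise.

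Two further events have probability tending to one.

- At most $3c$ peers arrive in $(\sigma,\sigma+2B]$.
- Every peer seen by time $Be^{\varepsilon c}$ has, at each age $y\le2B$, a tick count within $gB/2$ of $y$. Initial peers have age zero at time zero.

For the second event, each clock fails with probability $e^{-\Omega(B)}$, while the expected number of peers is $O(ce^{\varepsilon c})$.

Suppose these events occur and $L>\sigma+2B$. Then every tick up to that time is a download. So all old peers have left by time $\sigma+2B$. Until then, each old peer present holds at least $gB$ more blocks than each new peer.

Let $V$ be the number of blocks that no new peer has downloaded, and let $h(V)=\sum_{k=1}^V1/k$. Stop $V$ at time $L$, when the difference of $gB$ blocks first fails, or after $\lceil3cB\rceil$ downloads by new peers, whichever comes first. A download from a new peer leaves $V$ unchanged. A download by a new peer from an old one is uniform over at least $gB$ blocks, so it lowers $V$ by one with conditional probability at most $V/(gB)$. In either case, the conditional expected decrease of $h(V)$ is at most $1/(gB)$.

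The total expected decrease of $h(V)$ is thus $O(c)$, whereas reaching $V=0$ requires a decrease of $h(B)\ge\log B$. By Markov's inequality, the stopped process reaches zero with probability $O(c/\log B)\to0$. On the events above, however, $L>\sigma+2B$ forces it to reach zero, since only new peers remain at time $\sigma+2B$. Hence $P(L\le Be^{\varepsilon c})\to1$. $\square$
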